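\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{condition}{Condition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathscr F}
\newcommand{\KK}{\mathscr K}
\newcommand{\RR}{\mathscr R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rhb}{\rho_{\mathrm{HB}}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf The Optimal Tracking Rate over All Gradient Based Algorithms
for Smooth Strongly Convex Costs of Nonincreasing or Arbitrarily Varying Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact tracking of the minimizer of a smooth strongly convex cost with condition number $\kappa$. The minimizer follows a known linear model of order $n$ with modes on the unit circle. The shape of the cost about its minimizer is unknown, and either is nonincreasing in time or varies arbitrarily. We determine exactly the best dimension-free convergence rate over all gradient based algorithms, including nonlinear and randomized ones. It is the feasibility threshold of one matrix inequality in a causal Zames--Falb multiplier, and a linear time-invariant algorithm attains it. The rate is $\big(\frac{\kappa-1}{\kappa+1}\big)^{1/n}$ for arbitrary shapes, and $(1-1/\sqrt\kappa)^{1/2}$ for nonincreasing shapes moving at constant velocity. On a finite horizon, the same duality gives the exact minimax error of deterministic algorithms under any compact convex constraint on the Gram matrix of the trajectory. We also prove that the bound of Wu, Petersen and Shames for quadratic costs holds for all deterministic algorithms using one gradient per step in infinite dimension. The optimal rate for non-quadratic costs of exactly constant shape remains open.
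\end{abstract}

\section{INTRODUCTION}
In online optimization the cost changes between one gradient evaluation and the next. If the motion of the minimizer has a known model, an algorithm that contains the model can drive the error to zero \cite{BCZ}. It is then natural to ask how fast this can be done. Wu, Petersen and Shames \cite{WPS} answered the question for linear time-invariant algorithms, a fixed quadratic form, and a minimizer that is a polynomial in time of degree less than $n$. The optimal rate is $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{1/n}$. Their argument concerns the poles of a linear loop. It does not apply to nonlinear algorithms, and for non-quadratic costs it gives only a lower bound.

Van Scoy and Bianchin \cite{VB1} proved the lower bound $\big(\frac{\kappa-1}{\kappa+1}\big)^{1/n}$ for linear algorithms of minimal order on quadratics. For non-quadratic costs, tracking algorithms have been designed with the circle criterion \cite{WPUS} and with causal Zames--Falb multipliers \cite{VB2}. The latter work, which builds on \cite{ZF,LRP,SE}, is the closest to ours. These designs rest on sufficient conditions, and leave open whether a different algorithm or a different proof would give a better rate. For a minimizer at rest the converse is known: the lower bound of Drori and Taylor \cite{DT} matches the triple momentum method \cite{TM} and its finite-horizon counterpart \cite{ITEM}, both of which can be recovered by multiplier synthesis \cite{SE,AGES}. For a moving minimizer, the oracle bound of \cite{MBD} concerns the steady-state error under bounded speed.

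This paper proves an exact converse for moving minimizers. We consider smooth strongly convex costs whose shape about the minimizer does not increase over $h$ steps, with $h=\infty$ meaning no restriction. For every linear model with modes on the unit circle, the rate given by causal multipliers is the optimal dimension-free rate. Nonlinear updates, unlimited memory, randomization and simultaneous gradient evaluations do not improve it. We evaluate this rate in several cases, and find that the $n$th root law of \cite{WPS} can fail at $n=3$. A finite-horizon version, for deterministic algorithms, needs no linear model. A separate argument extends the bound of \cite{WPS} to all deterministic algorithms in infinite dimension.

The main idea is that when no multiplier exists, convex duality produces a cost which appears to every algorithm to be a spherical quadratic centered at the wrong point. The construction adapts the piecewise affine functions of \cite{DT} and the duality between worst cases and methods in \cite{DT2}, both developed for a minimizer at rest.

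Our hard costs use the freedom to decrease in time. We do not determine the optimal rate for non-quadratic costs of exactly constant shape. We prove that, at constant velocity, it is strictly faster than for nonincreasing shapes, so this freedom cannot be removed from the main theorem.

Section \ref{sec2} sets up the problem, Section \ref{sec3} states and proves the results, Section \ref{sec4} works out the optimal algorithm for constant velocity, and Section \ref{sec5} concludes.

\section{Problem Formulation and Preliminary Results}\label{sec2}

\subsection{Problem formulation}
Let $\HH$ be a real separable Hilbert space, let $L>m>0$, and put $\kappa=L/m$. Our upper bounds hold in every $\HH$. As in \cite{Nes}, the lower bounds are stated for $\dim\HH=\infty$. Let $\mathscr S$ be the set of $m$-strongly convex functions $\phi$ on $\HH$ with $L$-Lipschitz gradient and minimum value $\phi(0)=0$.

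\begin{definition}
Let $h\in\{1,2,\dots,\infty\}$ and $\KK=\{h,2h,\dots\}$, with $\KK=\emptyset$ if $h=\infty$. The class $\FF^h$ consists of the costs
\begin{equation}\label{cost}
f(x,t)=\phi_t(x-x^*(t))+c(t),\qquad t=0,1,\dots,
\end{equation}
where $c(t)\in\mathbb R$ and the \emph{shapes} $\phi_t\in\mathscr S$ satisfy $\phi_{t+k}\le\phi_t$ for all $k\in\KK$. The class $\FF^c$ consists of the costs of constant shape, and $\FF^q$ of those of constant quadratic shape.
\end{definition}

Thus $\FF^q\subset\FF^c\subset\FF^1\subset\FF^h\subset\FF^\infty$. The class $\FF^q$ is that of \cite{WPS}, the class $\FF^h$ contains all shapes of period $h$, and $\FF^\infty$ contains every sequence of $m$-strongly convex, $L$-smooth costs.

Except in Theorem \ref{thm2}, we always require that
\begin{equation}\label{model}
x^*(t)=C\xi(t),\qquad \xi(t+1)=A\xi(t),
\end{equation}
where $\xi(0)\in\HH^n$ is unknown. Here $A\in\mathbb R^{n\times n}$ has all its eigenvalues on the unit circle, $C\in\mathbb R^{1\times n}$, and $(A,C)$ is observable. A single Jordan block at $1$ gives the polynomials of degree less than $n$. Real matrices act on $\HH^n$ in the natural way, and $\|\xi\|_Q^2=\sum_{i,j}Q_{ij}\ip{\xi_i}{\xi_j}$. We write $\RR$ for the space of scalar sequences $\chi(t)=CA^t\zeta$, $t\in\mathbb Z$, with $\zeta\in\mathbb R^n$.

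\begin{definition}
At time $t$, an \emph{algorithm} produces an estimate $x(t)$ and finitely many query points, as measurable functions of earlier replies and possibly a random seed. It then receives the value and gradient of $f(\cdot,t)$ at each query point. It is \emph{linear} if its only query is $x(t)$, and $x(t)$ is the output of a linear system with scalar coefficients driven by past gradients. The \emph{rate} of a deterministic algorithm on a class is the supremum over that class of $\limsup_t\|x(t)-x^*(t)\|^{1/t}$.
\end{definition}

Given $\rho\in(0,1)$, an \emph{admissible multiplier} is an operator
\[
(M\chi)(t)=\chi(t)-\sum_{k\in\KK}\beta_k\chi(t-k)
\]
with finitely many nonzero $\beta_k\ge0$ and $\sum_k\beta_k\rho^{-2k}\le1$.

\begin{condition}\label{cond}
There is an admissible multiplier $M$ such that, for all $\chi\in\RR$,
\begin{equation}\label{key}
\sum_{j\ge0}\rho^{2j}\chi(-j)\,(M\chi)(-j)\ge
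\frac{\big(\chi(0)+\kappa(M\chi)(0)\big)^2}{4\kappa}.
\end{equation}
\end{condition}

To express this with matrices, put $D=C-\sum_k\beta_kCA^{-k}$ and let $Q$ be the unique solution of
\begin{equation}\label{stein}
Q=\rho^2A^{-T}QA^{-1}+\tfrac12(C^TD+D^TC).
\end{equation}
The left side of (\ref{key}) is $\zeta^TQ\zeta$, so (\ref{key}) says that
\begin{equation}\label{Phi}
\Phi(D):=Q-\tfrac1{4\kappa}(C+\kappa D)^T(C+\kappa D)\succeq0 .
\end{equation}
By a Schur complement, this is a linear matrix inequality of size $n+1$ in the $\beta_k$.

\subsection{Rates for a minimizer at rest}
For a fixed quadratic cost, the heavy ball method \cite{Pol} has the optimal rate $\rhb=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. For a fixed smooth strongly convex cost, the optimal rate is $1-\delta$ \cite{TM,DT}, where throughout
\[
\delta=1/\sqrt\kappa .
\]
The result of \cite{WPS} might suggest the rate $(1-\delta)^{1/n}$ for non-quadratic costs in polynomial motion. Corollary \ref{cor} and Theorem \ref{thm3} show that this is false in general, both on $\FF^1$ and on $\FF^c$.

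\subsection{Preliminary results}
The first lemma is a standard change of variables; see \cite{THG}.

\begin{lemma}\label{lemT}
There is an order-preserving bijection $\phi\mapsto\psi$, with order-preserving inverse, from $\mathscr S$ onto the closed convex functions $\psi:\HH\to[0,\infty]$ with $\psi(0)=0$, such that
\[
g=\nabla\phi(e)\iff g/m-e\in\partial\psi(e-g/L).
\]
\end{lemma}

\textit{Proof:} We have $\phi\in\mathscr S$ exactly when $\varphi=\phi/m-\frac12\|\cdot\|^2$ is convex with $(\kappa-1)$-Lipschitz gradient and minimum $\varphi(0)=0$. By the duality of smoothness and strong convexity \cite[Theorem 18.15]{BC}, this is equivalent to $(\kappa-1)\varphi^*-\frac12\|\cdot\|^2$ being closed and convex, with minimum $0$ at $0$. Define $\psi$ by setting $\kappa\psi^*$ equal to this function. Each of the two conjugations reverses order. With $u=g/m-e$, the relation $g=\nabla\phi(e)$ means $e\in\partial\varphi^*(u)$. This in turn means that $((\kappa-1)e-u)/\kappa=e-g/L$ lies in $\partial\psi^*(u)$. \done

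For any points $x(t)$, with $g(t)=\nabla_xf(x(t),t)$, define
\begin{align*}
Y(t)&=x(t)-g(t)/L, & y(t)&=Y(t)-x^*(t),\\
Z(t)&=x(t)-g(t)/m, & u(t)&=x^*(t)-Z(t).
\end{align*}
An algorithm can compute $Y$ and $Z$, but not $y$ and $u$. Note that
\begin{equation}\label{rel}
\kappa Y=(\kappa-1)x+Z,\qquad (\kappa-1)(x-x^*)=\kappa y+u.
\end{equation}

Call a finite square matrix $\Lambda=(\Lambda_{ts})$, indexed from $0$, \emph{dominant} if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. Call it \emph{$h$-causal} if its off-diagonal entries vanish unless $t-s\in\KK$. The next lemma is a version of the inequalities of \cite{ZF,WB,LRP}.

\begin{lemma}\label{lemZF}
Let $\Lambda$ be dominant. If $f\in\FF^h$ and $\Lambda$ is $h$-causal, or if $f\in\FF^c$, then $\sum_{t,s}\Lambda_{ts}\ip{u(t)}{y(s)}\ge0$.
\end{lemma}

\textit{Proof:} Let $\psi_t$ correspond to $\phi_t$, and put $p_t=\psi_t(y(t))\ge0$ and $q_t=\psi_t^*(u(t))\ge0$. Lemma \ref{lemT} gives $\ip{u(t)}{y(t)}=q_t+p_t$. Whenever $\psi_t\le\psi_s$, Fenchel's inequality gives $\ip{u(t)}{y(s)}\le q_t+p_s$. Hence the sum is at least $\sum_{t,s}\Lambda_{ts}(q_t+p_s)\ge0$. \done

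In particular, every guarantee for constant shapes that rests only on the causal inequalities holds on all of $\FF^1$.

\section{Main Results}\label{sec3}
The first theorem identifies the optimal rate on $\FF^h$.

\begin{theorem}\label{thm1}
Fix $m,L,h$ and the model (\ref{model}). There is $\rho_*\in(0,1)$ such that Condition \ref{cond} holds exactly for $\rho\in[\rho_*,1)$. Moreover:

(i) A linear time-invariant algorithm achieves $\|x(t)-x^*(t)\|=O(\rho_*^t)$ for every $f\in\FF^h$ and every initialization.

(ii) Let $\dim\HH=\infty$, $0<\rho<\rho_*$ and $\epsilon>0$. For every algorithm, possibly randomized, there is $f\in\FF^h$ with $x^*(0)\ne0$ such that, with probability at least $1-\epsilon$,
\begin{equation}\label{lower}
\|x(t)-x^*(t)\|\ge\tfrac12\|x^*(0)\|\,\rho^t\quad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The algorithm in (i) is an observer for (\ref{model}), together with a rule for placing the query. With $\beta_k,D,Q$ from Condition \ref{cond} and
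\begin{equation}\label{gain}
K=\tfrac1{2\kappa}Q^{-1}(C+\kappa D)^T,
\end{equation}
it is
\begin{equation}\label{alg}
\begin{aligned}
(\kappa-1)x(t)&=(\kappa D-C)\hat\xi(t)+\kappa\sum_k\beta_kY(t-k),\\
w(t)&=Z(t)-C\hat\xi(t),\\
\hat\xi(t+1)&=A\big(\hat\xi(t)+Kw(t)\big).
\end{aligned}
\end{equation}

\begin{corollary}\label{cor}
(a) For $h=\infty$ and every model (\ref{model}), $\rho_*=\big(\frac{\kappa-1}{\kappa+1}\big)^{1/n}$.

(b) For $h=1$ and $x^*(t)=a_0+a_1t$, $\rho_*=(1-\delta)^{1/2}$.

(c) For $h=1$ and $x^*$ an arbitrary sequence of period $n$, $\rho_*=(1-\delta)^{1/n}$.

(d) For $h=1$, $x^*(t)=a_0+a_1t+a_2t^2$ and $\kappa=50/21$, $\rho_*>(1-\delta)^{1/3}$.
\end{corollary}

The second theorem dispenses with the model (\ref{model}). Fix a horizon $T\ge1$ and a nonempty compact convex set $\mathscr G$ of positive semidefinite matrices of size $T+1$. We assume only that
\begin{equation}\label{gram}
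\big(\ip{x^*(s)}{x^*(t)}\big)_{s,t=0}^T\in\mathscr G .
\end{equation}
For instance, $\mathscr G$ may express bounds on the initial position and on the speed, the acceleration or higher differences. Let $C_0,\dots,C_T$ be the unit row vectors of length $T+1$. Given a symmetric matrix $Q_0$ and a $T\times T$ matrix $\Lambda$, put
\[
D_t=\sum_s\Lambda_{ts}C_s,\quad Q_{t+1}=Q_t+\tfrac12(C_t^TD_t+D_t^TC_t),
\]
and $S_t=\frac12(D_t+\Lambda_{tt}C_t/\kappa)$, for $0\le t<T$. Let $v$ be the infimum of $\max_{G\in\mathscr G}\tr(Q_0G)$ over all $Q_0$ and all dominant $h$-causal $\Lambda$ such that
\begin{equation}\label{sdp}
\begin{bmatrix}Q_{t+1}&S_t^T\\ S_t&\Lambda_{tt}/\kappa\end{bmatrix}\succeq0\ \ (t<T),\qquad Q_T\succeq C_T^TC_T .
\end{equation}
This is a convex program.

\begin{theorem}\label{thm2}
Consider the costs in $\FF^h$ that satisfy (\ref{gram}). For each $v'>v$, a linear time-varying algorithm guarantees $\|x(T)-x^*(T)\|^2\le v'$. If $\dim\HH=\infty$, every deterministic algorithm has $\|x(T)-x^*(T)\|^2\ge v$ for some such cost.
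\end{theorem}

The third theorem concerns constant shapes. With $N=1$, its first part extends the bound of \cite{WPS} to all deterministic algorithms. It also shows that simultaneous queries help on quadratics, although by Theorem \ref{thm1} they do not help on $\FF^h$.

\begin{theorem}\label{thm3}
(i) Let $\dim\HH=\infty$ and fix the model (\ref{model}). The best rate on $\FF^q$ among deterministic algorithms with at most $N\ge1$ queries per step is $\rhb^{\min(N,n)/n}$.

(ii) For $x^*(t)=a_0+a_1t$ and every $\kappa>1$, some linear time-invariant algorithm has a rate on $\FF^c$ strictly below $(1-\delta)^{1/2}$.
\end{theorem}

The proofs use five lemmas. The first analyzes one step of (\ref{alg}).

\begin{lemma}\label{lemstep}
Let $C,D$ be row vectors, let $Q\succ0$ satisfy (\ref{Phi}), and define $K$ by (\ref{gain}). Then for all $\zeta\in\HH^n$ and $w\in\HH$,
\begin{multline*}
\|\zeta-Kw\|_Q^2+\ip{C\zeta-w}{w/\kappa-D\zeta}\\
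\le\|\zeta\|_Q^2-\ip{C\zeta}{D\zeta}.
\end{multline*}
\end{lemma}

\textit{Proof:} The terms that contain both $\zeta$ and $w$ cancel, because $2K^TQ=C/\kappa+D$. The left side minus the right side is therefore $(K^TQK-1/\kappa)\|w\|^2$. By (\ref{Phi}), $(C+\kappa D)Q^{-1}(C+\kappa D)^T\le4\kappa$, which is $K^TQK\le1/\kappa$. \done

The next two lemmas construct hard costs. Let $E_0,E_1,\dots$ be mutually orthogonal finite-dimensional subspaces of $\HH$, and let $\Pi_t$ be the orthogonal projection onto $\bigoplus_{j\ge t}E_j$. Let $x^*(t)$ lie in the range of $\Pi_0$. For $0\le t<T\le\infty$, let $w_t\in E_t$ and $q_t\ge0$, and define
\begin{equation}\label{data}
\begin{gathered}
u_t=\Pi_tx^*(t)-w_t,\qquad Z_t=x^*(t)-u_t,\\
p_t=\ip{u_t}{w_t/\kappa-x^*(t)}-q_t .
\end{gathered}
\end{equation}
Observe that $Z_t\in E_0\oplus\dots\oplus E_t$. We call $\frac m2\|x-Z_t\|^2$ the \emph{decoy cost} at time $t$.

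\begin{lemma}\label{lemdecoy}
Suppose that $\eta_t\ge0$ and, for $t,j<T$,
\begin{equation}\label{slack}
\begin{gathered}
p_t\ge\eta_t,\\
p_t+q_j+\ip{u_j}{x^*(t)}\ge\eta_t\quad\text{if }j-t\in\KK .
\end{gathered}
\end{equation}
Then some $f\in\FF^h$ with minimizer $x^*$ has, at each time $t<T$, the same value and gradient as the decoy cost on
\[
\Omega_t=\{x:\ |\ip{u_j}{x}|\le\eta_t/2\text{ for }t\le j<T\}.
\]
\end{lemma}

\textit{Proof:} Put $\ell_j(y)=\ip{u_j}{y}-q_j$. Let $\psi_t$ be the supremum of $0$ and of those $\ell_j$, $j<T$, with $j-t\in\KK\cup\{0\}$. It is closed, convex and nonnegative, and $\psi_t(0)=0$. Also $\psi_{t+k}\le\psi_t$ for $k\in\KK$. Lemma \ref{lemT} therefore gives shapes $\phi_t$ that define a cost in $\FF^h$.

Let $x\in\Omega_t$, $e=x-x^*(t)$ and $g=m(x-Z_t)$. Then $g/m-e=u_t$, and
\[
y:=e-g/L=(1-1/\kappa)x+Z_t/\kappa-x^*(t).
\]
We have $\ip{u_t}{Z_t}=\ip{u_t}{w_t}$, and $\ip{u_j}{Z_t}=0$ for $j>t$. Hence $\ell_t(y)\ge p_t-\eta_t/2\ge0$, while for $j-t\in\KK$,
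\[
\ell_j(y)\le\eta_t/2-\ip{u_j}{x^*(t)}-q_j\le p_t-\eta_t/2 .
\]
So $\ell_t$ attains the supremum at $y$, and $u_t\in\partial\psi_t(y)$. By Lemma \ref{lemT}, $\nabla_xf(x,t)=g$. Since $\Omega_t$ is convex, the two costs differ on it by a constant, which we remove by the choice of $c(t)$. \done

The subspaces are now hidden from the algorithm, in the manner of \cite{NY} and, for randomized algorithms, \cite{WS}. Below, a \emph{point} means an estimate or a query.

\begin{lemma}\label{lemhide}
Let $\dim\HH=\infty$. Prescribe the dimensions of the $E_j$, and the coordinates of each $Z_t$ in orthonormal bases of $E_0,\dots,E_t$. Run an algorithm on the decoy costs. Given $\epsilon>0$ and $\varepsilon_j>0$, the bases can be chosen so that, with probability at least $1-\epsilon$, for all $t\le j$ every point produced at time $t$ has a component in $E_j$ of norm at most $\varepsilon_j$. For a deterministic algorithm these components can be made zero.
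\end{lemma}

\textit{Proof:} The points produced up to time $j$ depend only on the seed and on $Z_0,\dots,Z_{j-1}$. They are therefore defined before $E_j$ is chosen. In the deterministic case, take $E_j$ orthogonal to them and to $E_0,\dots,E_{j-1}$. In the randomized case, fix an orthonormal basis of $\HH$ and span $E_j$ by unused basis vectors. The coordinates of finitely many random vectors tend to zero almost surely. So, if the indices of these basis vectors are large enough, the bound $\varepsilon_j$ fails with probability at most $2^{-j-1}\epsilon$. Sum over $j$. \done

We next specialize to self-similar data. Let $\chi:\mathbb Z\to\mathbb R^d$ be nonzero with components in $\RR$, and let $w\in\mathbb R^d$. Define
\begin{align*}
\pi(k)&=\sum_{j\ge0}\rho^{2j}\ip{\chi(-j)}{\chi(-j-k)}-\ip{w}{\chi(-k)},\\
p&=\ip{\chi(0)-w}{w}/\kappa-\pi(0).
\end{align*}
We call $(\chi,w)$ an \emph{obstruction} at $\rho$, with margin $\eta\ge0$, if
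\begin{equation}\label{obs}
p\ge\eta,\qquad p+\rho^{2k}\pi(k)\ge\eta\quad(k\in\KK).
\end{equation}

\begin{lemma}\label{lemobs}
Let $\dim\HH=\infty$. If an obstruction at $\rho$ exists, then every deterministic algorithm satisfies (\ref{lower}) for some $f\in\FF^h$ with $x^*(0)\neq0$. If the margin is positive, the same holds for every randomized algorithm, with probability at least any prescribed $1-\epsilon<1$.
\end{lemma}

\textit{Proof:} Let $J_j:\mathbb R^d\to E_j$ be isometries onto subspaces still to be chosen. Set $T=\infty$, $q_t=0$, $w_t=\rho^tJ_tw$, and
\[
x^*(t)=\sum_{j\ge0}\rho^jJ_j\chi(t-j).
\]
The series converges because $\chi$ grows at most polynomially. Every term is a trajectory of (\ref{model}), and hence so is the sum. Substitution in (\ref{data}) gives
\begin{gather*}
\ip{u_{t+k}}{x^*(t)}=\rho^{2(t+k)}\pi(k),\qquad p_t=\rho^{2t}p,\\
\|u_t\|=\rho^t\|u_0\|,\qquad\|\Pi_tx^*(t)\|=\rho^t\|x^*(0)\|>0 .
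\end{gather*}
None of these numbers depends on the $J_j$. Thus (\ref{slack}) holds with $\eta_t=\eta\rho^{2t}$.

Choose $\varepsilon\ge0$, positive if $\eta>0$, with $2\varepsilon\|u_0\|\le\eta$ and $2\varepsilon\le\|x^*(0)\|$. Every $x$ with $\|\Pi_tx\|\le\varepsilon\rho^t$ then lies in $\Omega_t$. Apply Lemma \ref{lemhide} with $\varepsilon_j=\varepsilon\rho^j\sqrt{1-\rho^2}$. On the resulting event, all points produced at time $t$ in the decoy run satisfy $\|\Pi_tx\|\le\varepsilon\rho^t$. By induction on $t$, this run coincides with the run on the cost of Lemma \ref{lemdecoy}. Finally,
\[
\|x(t)-x^*(t)\|\ge\|\Pi_tx^*(t)\|-\|\Pi_tx(t)\|,
\]
which gives (\ref{lower}). \done

The last lemma is the duality that makes the bounds meet.

\begin{lemma}\label{lemdual}
If Condition \ref{cond} fails at $\rho$, then there is an obstruction at $\rho$ with positive margin.
\end{lemma}

\textit{Proof:} The rows $D$ of admissible multipliers form the set
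\[
\mathscr D_\rho=\operatorname{conv}\big(\{C\}\cup\{C-\rho^{2k}CA^{-k}:k\in\KK\}\big).
\]
It is compact, since $\rho^{2k}A^{-k}\to0$. For $X\succeq0$, the function $\tr(\Phi(D)X)$ is concave in $D$ and linear in $X$. By hypothesis, its minimum over $X\succeq0$ with $\tr X=1$ is negative for each $D\in\mathscr D_\rho$. The minimax theorem gives one such $X$, and $\eta>0$, with $F(D):=\tr(\Phi(D)X)\le-\eta$ on $\mathscr D_\rho$.

Take $\zeta\in(\mathbb R^n)^n$ with Gram matrix $X$, and put $\chi(t)=CA^t\zeta$. This is nonzero by observability, and
\[
F(D)=\sum_{j\ge0}\rho^{2j}\ip{\chi(-j)}{DA^{-j}\zeta}-\frac{\|(C+\kappa D)\zeta\|^2}{4\kappa}.
\]
Let $D^\circ$ maximize $F$ on $\mathscr D_\rho$, and put $w=\frac12(C+\kappa D^\circ)\zeta$. The affine function tangent to $F$ at $D^\circ$ is
\begin{multline*}
\Theta(D)=\sum_{j\ge0}\rho^{2j}\ip{\chi(-j)}{DA^{-j}\zeta}\\
-\ip{w}{D\zeta}-\ip{\chi(0)-w}{w}/\kappa .
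\end{multline*}
First-order optimality gives $\Theta\le F(D^\circ)\le-\eta$ on $\mathscr D_\rho$. Since $\Theta(C)=-p$ and $\Theta(C-\rho^{2k}CA^{-k})=-p-\rho^{2k}\pi(k)$, this proves (\ref{obs}). \done

\textit{Proof of Theorem \ref{thm1}:}
Suppose that Condition \ref{cond} holds at $\rho$. We show that (\ref{alg}) has error $O(\rho^t)$. Admissibility implies $\sum_k\beta_k\rho^{-k}\le\rho$. By the Cauchy--Schwarz inequality, the left side of (\ref{key}) is therefore at least $(1-\rho)\sum_j\rho^{2j}\chi(-j)^2$, so $Q\succ0$. Also $K\ne0$, since $D=-C/\kappa$ would give $Q\preceq0$.

Put $\tilde\xi=\xi-\hat\xi$. At negative times, define $y$ from the initial values of $Y$ and from (\ref{model}). Equations (\ref{rel}) and (\ref{alg}) give $MY=D\hat\xi+w/\kappa$, and hence
\begin{equation}\label{err}
u=C\tilde\xi-w,\qquad My=w/\kappa-D\tilde\xi .
\end{equation}
They also give $A^{-1}\tilde\xi(t+1)=\tilde\xi(t)-Kw(t)$. With $W(t)=\|A^{-1}\tilde\xi(t)\|_Q^2$, Lemma \ref{lemstep} and (\ref{stein}) yield
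\begin{equation}\label{diss}
W(t+1)+\ip{u(t)}{(My)(t)}\le\rho^2W(t).
\end{equation}
Multiply by $\rho^{-2t}$ and sum over $0\le t\le T$. The matrix with entries $\Lambda_{tt}=\rho^{-2t}$ and $\Lambda_{t,t-k}=-\rho^{-2t}\beta_k$ is dominant and $h$-causal. By Lemma \ref{lemZF}, the inner products have a nonnegative sum, apart from finitely many fixed terms that involve negative times. So $\rho^{-2T}W(T+1)$ is bounded, and $\tilde\xi=O(\rho^t)$. As $K\ne0$, it follows that $w$, $u$ and $My$ are $O(\rho^t)$. Since $\sum_k\beta_k\rho^{-k}<1$, the same holds for $y$, and by (\ref{rel}) for $x-x^*$.

Next take $M$ to be the identity. Then (\ref{stein}) and $|\det A|=1$ give $\det(Q-C^TC)=\rho^{2n}\det Q$, that is, $CQ^{-1}C^T=1-\rho^{2n}$. So (\ref{Phi}) becomes $(1+\kappa)^2(1-\rho^{2n})\le4\kappa$, or
\begin{equation}\label{circle}
\rho^n\ge\frac{\kappa-1}{\kappa+1}.
\end{equation}
Thus Condition \ref{cond} holds for $\rho$ near $1$. It fails for $\rho$ near $0$, where $\Phi(D)$ tends to $\big(1-\frac{(1+\kappa)^2}{4\kappa}\big)C^TC$ uniformly on $\mathscr D_\rho$. The generators of $\mathscr D_\rho$ are continuous in $\rho$, uniformly in $k$, so the condition defines a closed subset of $(0,1)$. It therefore holds at a smallest value $\rho_*$, which proves (i).

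For $\rho<\rho_*$, Lemmas \ref{lemdual} and \ref{lemobs} give (ii). If the condition failed at some $\rho>\rho_*$, the same lemmas would contradict (i). \done

\begin{remark}
In Lemma \ref{lemobs}, $\psi_t$ is Lipschitz with constant $\rho^t\|u_0\|$. Hence $\|\nabla\phi_t(e)-me\|\le m\|u_0\|\rho^t$ for all $e$. The lower bound therefore already holds for shapes that settle exponentially fast to a fixed quadratic.
\end{remark}

\textit{Proof of Corollary \ref{cor}:}
Part (a) is (\ref{circle}), since only the identity is admissible when $h=\infty$. For the other parts, note that by Lemma \ref{lemobs} and Theorem \ref{thm1}(i), an obstruction at $\rho$ implies $\rho_*\ge\rho$. Write $r=1-\delta$.

(b) Let $\rho^2=\beta_1=r$. For $\chi(t)=a+b\delta t$, summing the series shows that the two sides of (\ref{key}) are
\begin{equation}\label{ramp}
a^2-rab+rb^2\quad\text{and}\quad\tfrac14\big((2-r)a+rb\big)^2 .
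\end{equation}
Their difference is $(r-r^2/4)(a-b)^2\ge0$, so $\rho_*\le\rho$. Conversely, take $\chi(t)=1+\delta t$ and $w=1/\delta$. Then $\sum_jr^j\chi(-j)=1$ and $\sum_jr^j\chi(-j)^2=1/\delta-r$. Hence $\pi(k)=r(k-1)$ and $p=0$, and this is an obstruction.

(c) Let $\rho^n=r$ and $\beta_n=r^2$, so that $M\chi=(1-r^2)\chi$. The terms with $n\mid j$ on the left of (\ref{key}) sum to $\chi(0)^2$, which equals the right side. The other terms are nonnegative. Conversely, let $\chi$ be the indicator of $n\mathbb Z$ and let $w=1/\delta$. Then $\pi(k)=-r/(1-r^2)$ if $n\mid k$, and $\pi(k)=0$ otherwise. Also $p=r^3/(1-r^2)$, so (\ref{obs}) holds with $\eta=0$.

(d) Take $\rho^2=1/2$, $\chi(t)=10+8t+t^2$ and $w=15$. The sums $\sum_j2^{-j}j^i$ for $i=0,\dots,4$ are $2,2,6,26,150$. They give $\pi(k)=-32+36k-5k^2$ and $p=1/2$. The required inequality $\pi(k)\ge-2^{k-1}$ is checked directly for $1\le k\le9$, and follows from $5k^2\le2^{k-1}$ for $k\ge10$. Hence $\rho_*^3\ge2^{-3/2}>0.353>1-\sqrt{0.42}=1-\delta$. \done

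\textit{Proof of Theorem \ref{thm2}:}
The choice $\Lambda=I$, with $Q_0$ a large multiple of $I$, satisfies (\ref{sdp}) and the row and column constraints strictly. By convexity, there is a strictly feasible point with objective below $v'$. Put $\xi=(x^*(0),\dots,x^*(T))$ and $\hat\xi(0)=0$. At each time $t<T$, use (\ref{gain}) and (\ref{alg}) with
\[
A=I,\quad C=C_t,\quad D=D_t/\Lambda_{tt},\quad Q=Q_{t+1}/\Lambda_{tt},
\]
and $\beta_k=-\Lambda_{t,t-k}/\Lambda_{tt}$. Then (\ref{err}) holds, and (\ref{sdp}) implies (\ref{Phi}). Lemma \ref{lemstep} gives
\[
\|\tilde\xi(t+1)\|^2_{Q_{t+1}}+\sum_s\Lambda_{ts}\ip{u(t)}{y(s)}\le\|\tilde\xi(t)\|_{Q_t}^2 .
\]
Sum over $t$ and apply Lemma \ref{lemZF}. The estimate $x(T)=C_T\hat\xi(T)$ satisfies
\[
\|x(T)-x^*(T)\|^2\le\|\tilde\xi(T)\|_{Q_T}^2\le\|\xi\|_{Q_0}^2\le v'.
\]
In particular $v\ge0$.

For the converse, Slater's condition provides optimal Lagrange multipliers. Denote them by $\left[\begin{smallmatrix}X_t&-b_t\\-b_t^T&\gamma_t\end{smallmatrix}\right]\succeq0$ and $X_T\succeq0$ for (\ref{sdp}), by $q_t\ge0$ for the row sums, and by $p_s\ge0$ for the column sums. For $t<T$, choose vectors $z_{t0},\dots,z_{tT},w_t$ in a space $E_t$ with Gram matrix $\left[\begin{smallmatrix}X_t&b_t\\b_t^T&\gamma_t\end{smallmatrix}\right]$. Choose $z_{T0},\dots,z_{TT}\in E_T$ with Gram matrix $X_T$. The trajectory $x^*(s)=\sum_tz_{ts}$ has Gram matrix $G^\circ=\sum_tX_t$. With $u_t=\Pi_tx^*(t)-w_t$, the Lagrangian equals
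\begin{multline*}
\max_{G\in\mathscr G}\tr\big(Q_0(G-G^\circ)\big)+\|\Pi_Tx^*(T)\|^2\\
-\sum_{t,s}\Lambda_{ts}\big(\ip{u_t}{x^*(s)}+q_t+p_s\big)+\sum_t\frac{\Lambda_{tt}}\kappa\ip{u_t}{w_t}.
\end{multline*}
It is at least $v$ for every $Q_0$ and every $h$-causal $\Lambda$ with nonpositive off-diagonal entries.

Varying $Q_0$ shows that $G^\circ\in\mathscr G$. Varying $\Lambda_{tt}$ shows that $p_t$ is given by (\ref{data}). Varying the other entries gives (\ref{slack}) with $\eta_t=0$. Setting $Q_0=0$ and $\Lambda=0$ gives $\|\Pi_Tx^*(T)\|^2\ge v$. For a given deterministic algorithm, Lemmas \ref{lemdecoy} and \ref{lemhide} now produce a cost in $\FF^h$ that satisfies (\ref{gram}) and on which $\Pi_Tx(T)=0$. The squared error on this cost is at least $v$. \done

\textit{Proof of Theorem \ref{thm3}(i):}
Put $\nu=\min(N,n)$ and $\theta=\rhb$. Let $\Delta$ be the Hessian. Querying $0$ during the first $n$ steps determines the $n$ vectors $\Delta\xi_i(0)$. Each later query at $x$ then yields $\Delta x$. Run one heavy ball iteration for each $\xi_i(0)$, and advance $\nu$ of these iterations per step in cyclic order. Since $\|A^t\|$ grows at most polynomially, this gives the rate $\theta^{\nu/n}$.

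For the lower bound we use an adaptive form of the chain in \cite[Section 2.1.4]{Nes}, with $n$ strands. Let $B_0:\mathbb R^n\to\HH$ be an isometry, put $c_t=(CA^t)^T$, and let
\[
f(x,t)=\tfrac18(\sqrt L+\sqrt m)^2\,\|(I-\theta U)x-B_0c_t\|^2,
\]
where $U$ is an isometry of $\HH$ to be constructed. The Hessian has its spectrum in $[m,L]$, and $x^*(t)=(I-\theta U)^{-1}B_0c_t$ satisfies (\ref{model}).

We maintain finite-dimensional subspaces $\mathcal V_t=\mathcal W_t\oplus\mathcal B_t$ with $\dim\mathcal B_t=n$, such that $U$ is already defined as an isometry from $\mathcal W_t$ into $\mathcal V_t$. Initially $\mathcal W_0=\{0\}$ and $\mathcal B_0$ is the range of $B_0$.

At time $t$, let $\mathcal N_t$ be spanned by the components orthogonal to $\mathcal V_t$ of the estimate and the queries, and set $U=I$ on $\mathcal N_t$. Let $\mathcal P_t\subset\mathcal B_t$ have dimension $\nu$ and contain the $\mathcal B_t$-components of the queries. When $t$ is a perfect square, take $\mathcal P_t=\mathcal B_t$ instead. Let $U$ map $\mathcal P_t$ isometrically into $(\mathcal V_t\oplus\mathcal N_t)^\perp$, and set
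\[
\mathcal W_{t+1}=\mathcal W_t\oplus\mathcal N_t\oplus\mathcal P_t,\quad
\mathcal B_{t+1}=(\mathcal B_t\ominus\mathcal P_t)\oplus U\mathcal P_t .
\]
The square times ensure that $\bigcup\mathcal W_t=\bigcup\mathcal V_t$. Extend $U$ by continuity, and by the identity on the orthogonal complement of this union. The result is an isometry with
\begin{equation}\label{inv}
U\mathcal W_t^\perp\subset\mathcal V_t^\perp\subset\mathcal W_t^\perp\quad\text{for all }t.
\end{equation}
The queries at time $t$ lie in $\mathcal W_{t+1}$. By (\ref{inv}), the adjoint $U^*$ on $\mathcal V_{t+1}$ is determined by $U$ on $\mathcal W_{t+1}$. So the replies at time $t$ do not depend on later choices, and the construction is consistent.

Let $P_t$ project onto $\mathcal P_t$, and define
\[
B_{t+1}=B_t-(I-\theta U)P_tB_t .
\]
Then $B_t$ maps $\mathbb R^n$ into $\mathcal B_t$, and each step multiplies $|\det B_t|$ by $\theta^{\dim\mathcal P_t}$. Thus $|\det B_t|=\theta^{\nu t+O(\sqrt t)}$.

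For $s<t$, put $z=(I-\theta U)^{-1}B_tc_s$. The recursion gives $x^*(s)-z\in\mathcal W_t$, and (\ref{inv}) gives $z\in\mathcal W_t^\perp$. Since $z=B_tc_s+\theta Uz$, the component of $x^*(s)$ orthogonal to $\mathcal V_t$ is $\theta Uz$. As $x(s)\in\mathcal V_t$,
\[
\|x(s)-x^*(s)\|\ge\theta\|z\|\ge\tfrac\theta2\|B_tc_s\| .
\]
The number $\omega=|\det[c_{t-n},\dots,c_{t-1}]|$ is positive and independent of $t$. Hadamard's inequality yields
\[
\prod_{s=t-n}^{t-1}\|x(s)-x^*(s)\|\ge(\theta/2)^n\,\omega\,\theta^{\nu t+O(\sqrt t)} .
\]
Hence the rate is at least $\theta^{\nu/n}$. \done

\textit{Proof of Theorem \ref{thm3}(ii):}
Fix an integer $\tau\ge2/\delta$. Let $M$ have the single coefficient $\beta_1=\rho^2$, and put
\[
(\tilde M\chi)(t)=\chi(t)-\alpha\sum_{l=1}^\tau\chi(t-l).
\]
Consider the quadratic form on $\RR$ given by
\begin{multline}\label{form}
\sum_{j\ge0}\rho^{2j}(\tilde M\chi)(-j)\,(M\chi)(-j)\\
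-\tfrac1{4\kappa}\big((\tilde M\chi)(0)+\kappa(M\chi)(0)\big)^2 .
\end{multline}
At $\alpha=0$ and $\rho^2=1-\delta$, (\ref{ramp}) shows that it is positive semidefinite, with kernel spanned by $\chi(t)=1+\delta t$. For this $\chi$,
\[
\sum_{j\ge0}\rho^{2j}\chi(-j-l)(M\chi)(-j)=1-\delta l
\]
and $\chi(0)+\kappa(M\chi)(0)=2/\delta$. So the derivative of (\ref{form}) in $\alpha$ at this $\chi$ is $(1-\delta)\sum_{l=1}^\tau(\delta l-1)>0$. The form is therefore positive definite for small $\alpha>0$, and remains so when $\rho$ is decreased slightly. Fix such $\alpha$ and $\rho^2<1-\delta$, with $\alpha<\rho^{2\tau}(1-\rho^2)$. The last inequality implies $\alpha\tau\le\alpha\sum_l\rho^{-l}<1$.

In (\ref{stein})--(\ref{alg}), keep $D$ and replace $C$ by $C-\alpha\sum_lCA^{-l}$. In (\ref{alg}), also subtract $\alpha\sum_lZ(t-l)$ from the right sides of the first two equations. Positivity of (\ref{form}) gives $Q\succ0$ and (\ref{Phi}). Then (\ref{err}) and (\ref{diss}) hold with $\tilde Mu$ in place of $u$.

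Write $s'=\min(s+\tau,T)$. Apart from fixed terms that involve negative times, telescoping gives
\begin{multline*}
\sum_{t=0}^T\rho^{-2t}\ip{(\tilde Mu)(t)}{(My)(t)}\\
=\sum_{s=0}^T\big\langle u(s),\,(1+\alpha)\rho^{-2s}y(s)\\
-\rho^{2-2s}y(s-1)-\alpha\rho^{-2s'}y(s')\big\rangle .
\end{multline*}
In the matrix of this sum, the off-diagonal entries are nonpositive. Row $s$ has sum at least $\rho^{-2s}(1-\rho^2-\alpha\rho^{-2\tau})>0$. Each column $s<T$ has sum $0$ or $\alpha\rho^{-2s}$, and column $T$ has sum at least $\rho^{-2T}(1-\alpha\tau)>0$. The matrix is thus dominant, and Lemma \ref{lemZF} applies on $\FF^c$.

As in the proof of Theorem \ref{thm1}, $\tilde Mu$ and $My$ are $O(\rho^t)$. Since $\alpha\sum_l\rho^{-l}<1$ and $\beta_1\rho^{-1}<1$, so are $u$, $y$ and $x-x^*$. \done

\section{Illustrative Example}\label{sec4}
Consider a minimizer moving at constant velocity, as in \cite{WPUS}. Take position and velocity as the state, so that $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $C=[1\ \ 0]$. For $h=1$ and $r=1-\delta$, the proof of Corollary \ref{cor}(b) gives
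\[
D=[\delta\ \ r],\quad
Q=\begin{bmatrix}1&-\frac r{2\delta}\\[2pt]-\frac r{2\delta}&\frac r{\delta^2}\end{bmatrix},\quad
K=\begin{bmatrix}\delta\\\delta^2\end{bmatrix}.
\]
With $\hat\xi=(\hat a,\hat b)$, the algorithm (\ref{alg}) becomes
\begin{align*}
x(t)&=\big(Y(t-1)+\hat b(t)+\delta\hat a(t)\big)/(1+\delta),\\
Y(t)&=x(t)-\tfrac1L\nabla_xf(x(t),t),\\
w(t)&=x(t)-\tfrac1m\nabla_xf(x(t),t)-\hat a(t),\\
\hat b(t+1)&=\hat b(t)+w(t)/\kappa,\\
\hat a(t+1)&=\hat a(t)+\hat b(t+1)+w(t)/\sqrt\kappa .
\end{align*}
Deleting $\hat b$ leaves Nesterov's accelerated method in its estimate sequence form \cite{Nes}. The classical guarantee for the iterates of that method is the rate $(1-1/\sqrt\kappa)^{1/2}$, which is not optimal for a minimizer at rest. One added integrator with gain $1/\kappa$ preserves this rate under motion at constant velocity. On $\FF^1$, in infinite dimension, the rate is then exactly optimal.

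For $\kappa=10^4$ and one gradient per step, the optimal rates correspond asymptotically to about $230$ steps per decimal digit of accuracy on $\FF^q$, $458$ steps on $\FF^1$, and $23{,}026$ steps on $\FF^\infty$. Passing from fixed quadratics to all nonincreasing shapes thus costs a factor of about two. Allowing arbitrary changes of shape costs a further factor of about fifty.

\section{CONCLUSIONS}\label{sec5}
For smooth strongly convex costs of nonincreasing or arbitrarily varying shape, and any linear model of the motion with modes on the unit circle, we have determined the optimal dimension-free tracking rate over all gradient based algorithms. At each rate, either a causal multiplier exists and yields a linear time-invariant algorithm, or its absence yields a cost on which a given algorithm is no faster. The same duality gives the finite-horizon minimax error of deterministic algorithms. For constant shapes in infinite dimension, the optimal deterministic rate with one gradient per step is $\rhb^{1/n}$ on quadratics. For general constant shapes it lies between $\rhb^{1/n}$ and the value of $\rho_*$ at $h=1$. By Theorem \ref{thm3}(ii), causal multipliers alone cannot determine it.

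\end{document}
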